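# Sharp Limits of Sigmoid Extrapolation in Large-Scale Combinatorial Experiments: Lower Bounds and Optimal Designs

Claude

*Autonomous unpublished manuscript*

A platform that runs $m$ concurrent A/B tests can try few of the $2^m$ treatment combinations. Ye et al. (2025) show that $m+2$ of them suffice when each user's response is a generalized sigmoid whose parameters are regular functions of observed covariates. How much of this saving survives when $m$ is large and covariates do not explain all heterogeneity? We answer this question for outcomes in $[0,1]$, under a fixed bound on how far the treatments can move a user's sigmoid index. With unrestricted heterogeneity, the minimax error follows a staircase. Given $m^\gamma$ users, where $k<\gamma<k+1$ for an integer $k$, it converges to a constant $e_k>0$ as $m\to\infty$, even when adaptive designs are allowed. The same constant is the limiting identification error with unlimited users and the best fixed list of $m^\gamma$ combinations. We characterize $e_k$ and determine its exponential rate of decay. Consequently, a small fixed accuracy $\epsilon$ costs $m^{\Theta(\log(1/\epsilon))}$ users, and a fixed list must be about as long. When covariates do explain all heterogeneity and take $K=m^\kappa$ values, $\kappa>0$, the threshold for consistent estimation under nonadaptive designs is $Km^{2+o(1)}$ users.

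*Key words:* Causal Inference, Combinatorial Experiments, Minimax Lower Bounds, Unobserved Heterogeneity, Experimentation on Online Platforms

## 1. Introduction

Online platforms test many product changes at once and then launch a bundle that few users, if any, have seen. Predicting the effect of that bundle requires a model. Adding up the individual effects ignores interactions, and a full factorial experiment needs exponentially many groups.

The debiased deep learning (DeDL) framework of Ye et al. (2025) offers a third option. Each user responds through a scaled sigmoid of a linear index in the treatments. Averages of such responses can approximate any pattern of interactions (their Theorem 1), yet $m+2$ tested combinations identify all effects under a nondegeneracy condition (their Proposition 1). These two facts are compatible because covariates are assumed to determine each user's parameters.

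Randomization does not supply that assumption. If users with equal covariates have different tastes, their average response is a mixture of sigmoids, which is generally not a sigmoid. Moreover, the guarantees for DeDL hold $m$ fixed, whereas the motivating applications have hundreds of treatments.

Our research question is therefore: *If every user follows the sigmoid link exactly, how many users and how many tested combinations does any method need when $m$ is large?* We assume bounded outcomes and a bounded total shift of each user's index (Assumption 1), and we make three contributions.

**An exact staircase for users and for combinations.** With unrestricted heterogeneity, the minimax error tends to a constant $e_k$ whenever the number of users is $m^\gamma$ with $k<\gamma<k+1$. A linear estimator attains this limit under the orthogonal design with a control holdout, and adaptive experimentation cannot improve it. The same limit holds for fixed lists of $m^\gamma$ combinations with unlimited users (Theorem 1).

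**The height of the steps.** We show that $e_k^{1/k}$ converges to a constant given by a conformal map, and we bound every $e_k$ from below explicitly (Theorem 2). Hence no number of users polynomial in $m$ and $1/\epsilon$ guarantees accuracy $\epsilon$.

**The cost under correct specification.** Suppose that covariates determine the parameters and take $K$ values, where $K$ is a positive power of $m$. For nonadaptive designs, consistent estimation of a single average effect begins at $Km^{2+o(1)}$ users, about $m$ times the number of unknown parameters (Theorem 3).

Section 2 discusses related work. Section 3 treats unrestricted heterogeneity, and Section 4 treats fully observed heterogeneity. Section 5 concludes, and Appendix A contains the proofs.

## 2. Literature Review

Our work draws on three streams of literature.

**Inference with multiple experiments.** Ye et al. (2025) build on Chernozhukov et al. (2018) and Farrell et al. (2020) to obtain root-$n$ inference for fixed $m$. Other approaches assume low rank or sparsity (Agarwal et al. 2023, Wen et al. 2026), or low-order interactions (Cortez-Rodriguez et al. 2023). We keep the sigmoid link and ask what it delivers by itself.

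**Learning polynomials and ridge functions.** Bounded polynomials of fixed degree on the cube can be learned in mean square from logarithmically many queries (Eskenazis and Ivanisvili 2022). Accuracy at every point is more expensive, and van Doornmalen et al. (2026) determine its cost for fixed degree. For a single ridge function, Mayer et al. (2015) and Doerr and Mayer (2021) prove a curse of dimensionality under finite smoothness. Zaitseva et al. (2021) recover an analytic ridge function from a nearly linear number of almost noiseless queries. Huang et al. (2021) and Rajaraman et al. (2024) show that a hidden direction is expensive to find when a known link is flat at the origin.

These are the closest results we know, and our lower bound for users relies on the same hidden-direction mechanism. Our class, however, has unbounded degree and unboundedly many directions, and its link is not flat. Flatness arises only from cancellation among users, and we determine how much of it is possible.

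**Optimal recovery and minimax theory.** Several of our tools are classical. Proposition 1 is an instance of Smolyak's lemma (Bakhvalov 1971; see also Donoho 1994), and our estimator reweights the low-degree algorithm of Linial et al. (1993). We use symmetrization (Minsky and Papert 1969), the projection argument for widths (Pinkus 1985), Chebyshev's approximation of a simple fraction (Achieser 1956), and conformal extrapolation of Taylor series (e.g., Costin and Dunne 2022). Section 4 uses the many-cell device of Robins and Ritov (1997) and moment matching (Lepski et al. 1999).

## 3. A Minimax Framework for Sigmoid Extrapolation

We first specify the model and define the constants $e_k$. We then give the optimal estimator and the main results.

### 3.1. The Setup

Let $\sigma(x)=1/(1+e^{-x})$. The Generalized Sigmoid Form II of Ye et al. (2025) gives a user the mean response $\theta_{m+1}\sigma(\theta_0+\sum_j\theta_jt_j)$ to $t\in\{0,1\}^m$. We recode treatments as $z=2t-\mathbf 1\in\{-1,1\}^m$, so the control is $z_0=-\mathbf 1$. The response becomes $c\,\sigma(b+w'z)$ with $w_j=\theta_j/2$. We call $(c,b,w)$ the user's *type*.

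**Assumption 1 (Bounded Responses).** *Users are i.i.d. A user of type $(c,b,w)$ who is assigned $z$ has an outcome $Y\in[0,1]$ with mean $c\,\sigma(b+w'z)$, whatever her covariates $X$. Here $c\in[0,1]$, $b\in[-\infty,\infty]$, and $\|w\|_1\le B$ for a known constant $B>0$.*

Thus the treatments together move a user's index by at most $2B$. Infinite intercepts give constant responses and are included for compactness. In this section, the joint law of $X$ and the type is unrestricted.

Let $f(z)=\mathbb E[c\,\sigma(b+w'z)]$, and let $\mu(z)=f(z)-f(z_0)$ be the average treatment effect (ATE). A design assigns combinations using covariates, external randomness and, if it is adaptive, earlier outcomes. One experiment must serve every $z$. We use three criteria.

- The *estimation error* with $n$ users is
$$R(m,n)=\inf\ \sup\ \max_z\ \mathbb E|\hat\mu(z)-\mu(z)|.$$
The infimum is over all designs and estimators, and the supremum is over populations.
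- The *identification error* of a list $D\ni z_0$ of tested combinations is half the largest gap $|\mu(z)-\tilde\mu(z)|$. Here $z$ is arbitrary, and the two populations must generate the same law of $(X,Y)$ under every combination in $D$. Its minimum over lists with $|D|\le N$ is $I(m,N)$.
- The *regret* is $\mathrm{Reg}(m,n)=\inf\sup\mathbb E[\max_z\mu(z)-\mu(\hat z)]$, where $\hat z$ is the recommended combination.

It is convenient to work with $h=2f-1$. Since $2c\sigma(x)-1=c\tanh(x/2)-(1-c)$, the possible functions $h$ form the compact convex set
$$\mathcal H_m=\mathrm{conv}\Big\{z\mapsto\tanh\frac{b+w'z}{2}:\ b\in[-\infty,\infty],\ \|w\|_1\le B\Big\}.$$
This set is invariant under negation and under permutations and sign changes of the coordinates. Ignoring extra coordinates embeds $\mathcal H_L$ in $\mathcal H_m$ for $L\le m$.

We write $\chi_S(z)=\prod_{j\in S}z_j$ and $h=\sum_S\hat h(S)\chi_S$. The symbol $\circ$ denotes the coordinatewise product, and $\mathrm i$ is the imaginary unit.

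### 3.2. Dose Polynomials: What an Experiment Can Miss

An example shows the difficulty. Fix a bundle $v\in\{-1,1\}^m$ and let $s=v'z/m$. Suppose that two thirds of the users respond by $\sigma(2s)$ and the rest by $\sigma(-4s)$. Then $f=\frac12+\frac13s^3+O(s^5)$, although $f(v)\approx0.593$. Combinations chosen without knowledge of $v$ have $s$ of order $m^{-1/2}$. They therefore show almost no trace of this nine-point gain.

To describe the worst such example, define the *dose polynomial* of $h$ by
$$P_h(s)=\sum_S\hat h(S)s^{|S|}=\sum_jp_js^j .$$
For $s\in[-1,1]$, this is the mean of $h$ when each treatment is switched on independently with probability $(1+s)/2$. Let $\mathcal P=\{P_h:h\in\mathcal H_L,\ L\ge1\}$, which is convex and symmetric. For $k\ge0$, define
$$e_k=\tfrac12\sup\{P(1):\ P\in\mathcal P,\ p_0=\dots=p_k=0\}.\tag{1}$$
This constant depends only on $k$ and $B$, and it is nonincreasing in $k$.

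**Proposition 1 (Optimal Weights).** *There are real $\lambda_0,\dots,\lambda_k$, depending only on $k$ and $B$, such that $|P(1)-\sum_{j\le k}\lambda_jp_j|\le2e_k$ for every $P\in\mathcal P$.*

### 3.3. Estimation, Identification, and Best Treatment Selection

These weights define an estimator that uses no covariates.

**Algorithm 1 (Reweighted Factorial Effects of Order $k$).**

1. (Assignment) Give $n_1=\lceil n/2\rceil$ users independent uniform combinations $Z_i$. Keep the others in control, and let $\bar Y_0$ be their mean outcome.
2. (ATE estimation) With $\Lambda=\sum_{|S|\le k}\lambda_{|S|}\chi_S$, set
$$\hat\mu(z)=\frac12+\frac1{2n_1}\sum_{i\le n_1}(2Y_i-1)\Lambda(z\circ Z_i)-\bar Y_0 .$$
3. (Selection) Recommend a maximizer $\hat z$ of $\hat\mu$.

**Theorem 1 (Staircase Law).** *Suppose that Assumption 1 holds and heterogeneity is unrestricted. Fix $B>0$ and an integer $k\ge0$. Limits are taken as $m\to\infty$, and $C$ depends only on $B$ and $k$.*

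*(a) If $n=o(m^{k+1})$, then $\liminf R(m,n)\ge e_k$. For $n\ge2$, Algorithm 1 has estimation error at most $e_k+C\sqrt{m^k/n}$.*

*(b) If $N=o(m^{k+1})$, then $\liminf I(m,N)\ge e_k$. For $N\ge4$,*
$$I(m,N)\le e_k+C\sqrt{m^k\log(2m)\log^3(N)/N}.$$

*(c) If $n=o(m^{k+1})$, then $\liminf\mathrm{Reg}(m,n)\ge e_k$. If $n/m^{k+1}\to\infty$, then Algorithm 1 has regret at most $2e_k+o(1)$.*

*In particular, for $k<\gamma<k+1$,*
$$\lim R(m,\lceil m^\gamma\rceil)=\lim I(m,\lceil m^\gamma\rceil)=e_k .$$

We draw three implications. First, a fixed list of $m+2$ combinations, or of any $o(m^2)$ combinations, leaves a limiting error of at least $e_1$ regardless of traffic. For $k=1$, Algorithm 1 is additive in the treatments and attains $e_1$ once $n/m\to\infty$. In the worst case, no method using such a list beats a rescaled addition rule.

Second, unlimited users on $m^\gamma$ fixed combinations give the same limiting accuracy as $m^\gamma$ users in total.

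Third, the theorem is a worst-case statement for large $m$. It is consistent with the gains that Ye et al. (2025) report for three treatments.

### 3.4. The Height of the Steps

Consider the set
$$\mathcal C=\{s\in\mathbb C:\ |\cos u+\mathrm is\sin u|\le e^{\pi|u|/B}\ \text{ for all }u\in\mathbb R\}.$$
It is compact and convex, and its interior $\Omega$ contains $[-1,1]$. Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. Put $q=\varphi(1)$.

**Theorem 2 (Rate of Decay).** *For every $B>0$ and $k\ge0$, we have $e_k\ge\frac12\tanh^{k+1}(B/4)$. Moreover,*
$$\lim_{k\to\infty}e_k^{1/k}=q,\qquad \tanh(B/4)\le q\le\tanh(B/\pi).$$

**Corollary 1 (Cost of Accuracy).** *In the setting of Theorem 1, fix $\epsilon\in(0,e_0)$ different from every $e_k$. Let $k(\epsilon)=\min\{k:e_k<\epsilon\}$. As $m\to\infty$, the least $n$ with $R(m,n)\le\epsilon$ is of exact order $m^{k(\epsilon)}$. The least $N$ with $I(m,N)\le\epsilon$ lies between constant multiples of $m^{k(\epsilon)}$ and $m^{k(\epsilon)}\log^4m$. As $\epsilon\to0$,*
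$$k(\epsilon)=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/q)} .$$

Table 1 evaluates the explicit lower bound.

**Table 1. Lower Bounds in the Limit of Many Treatments**

| Index range $2B$ | $e_1\ge$ | $e_2\ge$ | $e_3\ge$ | Users for error $0.01$: at least order |
|---|---|---|---|---|
| 2 | 0.029 | 0.007 | 0.001 | $m^2$ |
| 4 | 0.106 | 0.049 | 0.022 | $m^5$ |
| 8 | 0.290 | 0.220 | 0.168 | $m^{14}$ |

## 4. Application to Fully Observed Heterogeneity

We now impose the specification of Ye et al. (2025), under which the type is a function of $X$. Let $X$ take at most $K$ values, which we call *profiles*. Let $R_K(m,n)$ be the estimation error over these populations, with the infimum restricted to nonadaptive designs. Such designs may use covariates, and they include all assignment mechanisms considered for DeDL.

**Theorem 3 (Cost of Observed Heterogeneity).** *Suppose that Assumption 1 holds with $B$ fixed, and let $m\to\infty$.*

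*(a) If $n/m^k\to\infty$, $n=o(m^{k+1})$, and $K/n^2\to\infty$, then $R_K(m,n)\to e_k$.*

*(b) Let $K=\lceil m^\kappa\rceil$ and $n=\lceil m^\gamma\rceil$, with $\kappa,\gamma>0$ fixed. If $\gamma>2+\kappa$, then $R_K(m,n)\to0$. If $\gamma<2+\kappa$, then $\liminf R_K(m,n)>0$.*

By part (a), slightly more than $2\log_2n$ binary covariates bring back the whole staircase, even though nothing is omitted. Part (b) shows that averaging over profiles and debiasing cannot reduce the cost of consistency below $Km^2$ by any power of $m$. Its lower bound uses ceilings $c$ that vary across profiles. A ceiling is revealed by the curvature of the response, which is a signal of order $1/m$.

For large $m$, the populations in this lower bound also satisfy the smoothness and nondegeneracy conditions of Ye et al. (2025), as we check in Appendix A.4. Their asymptotic normality theorem is not contradicted, since it fixes $m$ and the covariate space. Part (b) bounds from below the sample size at which such a guarantee can hold uniformly.

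## 5. Conclusion

With bounded responses and unrestricted heterogeneity, the sigmoid link reduces the cost of accuracy $\epsilon$ to $m^{\Theta(\log(1/\epsilon))}$ users and no further. The orthogonal design with a control holdout attains the limiting minimax error on every step. A polynomial cost requires more structure, such as a limited number of fully informative profiles.

Two questions remain open. First, Theorem 1(b) concerns identification given the tested list. With unlimited users, a shorter random list might be accurate with high probability for each fixed population. Second, our regret bounds determine the exponent of $m$ to leading order as $\epsilon\to0$, but they do not determine the limiting regret on each step.

## Appendix A: Technical Details

Throughout, $\beta=\pi/B$, and $C$ denotes constants that do not depend on $m$, $n$, or $N$. With $y=\tanh(b/2)$ and $\tau=\tanh(x/2)$, the addition formula gives
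$$\tanh\frac{b+x}{2}=\frac{y+\tau}{1+y\tau}=y+(1-y^2)\sum_{l\ge1}(-y)^{l-1}\tau^l .\tag{2}$$

### A.1. Proof of Proposition 1 and Auxiliary Results

*Proof of Proposition 1.* The vectors $p=(p_0,\dots,p_k)$ arising from $\mathcal P$ form a convex symmetric set, so $0$ lies in its relative interior. Let $V(p)$ be the supremum of $P(1)$ over $P\in\mathcal P$ with these coefficients. The function $V$ is concave, $|V|\le1$, and $V(0)=2e_k$. A supergradient $\lambda$ at $0$ gives $P(1)\le2e_k+\lambda'p$. Applying this also to $-P$ completes the proof. □

Taylor coefficients converge under locally uniform convergence, so Proposition 1 has the following consequence.

**Lemma 1.** *Suppose that $F$ is a uniform limit of members of $\mathcal P$ on a complex neighborhood of $[0,1]$, and that $F(s)=O(s^{k+1})$ at $0$. Then $|F(1)|\le2e_k$.*

The next lemma represents a wave on the cube exactly as a multiple of a mixture of sigmoids.

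**Lemma 2.** *For $\alpha\in\mathbb C$, $u\in\mathbb R$, and $L\ge1$, the function*
$$z\mapsto\mathrm{Re}\big[\alpha\,e^{-\beta L|u|}e^{\mathrm iu(z_1+\dots+z_L)}\big]$$
*belongs to $2(L+1)|\alpha|\,\mathcal H_L$. Consequently, for each $L$ there is a constant $C_L$, independent of $m$, with $\chi_S\in C_L\mathcal H_m$ whenever $|S|\le L$.*

*Proof.* The index $x=(B/L)\sum_jz_j$ takes $L+1$ values $x_0,\dots,x_L$. Let $\omega=uL/B$, and define
$$W(\zeta)=1-\prod_{j=0}^L\tanh^2\frac{\zeta-x_j}{4},\qquad F(\zeta)=\cos(\omega\zeta+\arg\alpha)\,W(\zeta).$$
These functions are analytic for $|\mathrm{Im}\,\zeta|<2\pi$ and real on the real line, and $W(x_j)=1$ for every $j$.

For $|\mathrm{Im}\,\zeta|\le\pi$, each factor of the product has modulus at most one. Hence
$$|W(\zeta)|\le\sum_j\Big|\cosh\frac{\zeta-x_j}{4}\Big|^{-2}\le\sum_j\frac{2}{\cosh((\mathrm{Re}\,\zeta-x_j)/2)} .$$
Thus $F$ decays exponentially in this strip, and $\int|F(b+\mathrm i\pi)|\,db\le4\pi(L+1)e^{\pi|\omega|}$.

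For real $x$, integrate $\frac12F(\zeta)\coth((\zeta-x)/2)$ around the strip. The only possible pole is at $x$, with residue $F(x)$. Since $\coth(a\pm\mathrm i\pi/2)=\tanh a$, we obtain
$$F(x)=\frac1{2\pi}\int_{\mathbb R}\mathrm{Im}\,F(b+\mathrm i\pi)\,\tanh\frac{x-b}{2}\,db .$$
This is a signed mixture of total mass at most $2(L+1)e^{\beta L|u|}$. The first claim follows because $\mathcal H_L$ is closed, convex, and symmetric. The second follows from $\chi_S(z)=\mathrm i^{-|S|}\exp(\frac{\mathrm i\pi}2\sum_{j\in S}z_j)$. □

We also use Theorem 1 of Srebro et al. (2010), specialized to squared loss and zero labels.

**Lemma 3 (Srebro et al. 2010).** *Let $\mathcal H$ be a class of $[-1,1]$-valued functions, and let $M\ge3$. With independent uniform signs $\varepsilon_i$, put*
$$\mathfrak R_M=\sup_{x_1,\dots,x_M}\mathbb E\sup_{h\in\mathcal H}\frac1M\Big|\sum_i\varepsilon_ih(x_i)\Big| .$$
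*With probability at least $1/2$ over $M$ i.i.d. points, every $h\in\mathcal H$ that vanishes at these points satisfies $\mathbb Eh^2\le C(\mathfrak R_M^2\log^3M+1/M)$. The constant $C$ is universal.*

### A.2. Proof of Theorem 1

The proof has five steps. We analyze Algorithm 1 and then construct hard populations. These give the lower bounds for users and, after a correction, for lists. The last step constructs a good list.

**Step 1 (Upper bounds in (a) and (c)).** Fix $z$, and let $P$ be the dose polynomial of $h(z\circ\cdot)\in\mathcal H_m$. Then $P(1)=h(z)$ and $p_j=\sum_{|S|=j}\hat h(S)\chi_S(z)$. Proposition 1 gives
$$\Big|h(z)-\sum_{|S|\le k}\lambda_{|S|}\hat h(S)\chi_S(z)\Big|\le2e_k .\tag{3}$$
The sum in (3) is the mean of $(2Y_i-1)\Lambda(z\circ Z_i)$, so $\hat\mu(z)$ has bias at most $e_k$. By orthonormality, each summand has second moment at most $\sum_{j\le k}\lambda_j^2\binom mj\le Cm^k$. This proves the upper bound in (a).

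Each summand is also bounded by $Cm^k$. Bernstein's inequality and a union bound over the $2^m$ combinations give
$$\mathbb E\max_z|\hat\mu(z)-\mu(z)|\le e_k+C\big(\sqrt{m^{k+1}/n}+m^{k+1}/n\big).$$
The regret is at most twice this quantity.

**Step 2 (Hiding an effect).** Take $\eta\in(0,1)$, $L\ge1$, and $g\in(1-\eta)\mathcal H_L$ whose dose polynomial $P$ has $p_0=\dots=p_k=0$. By (1), it suffices to prove each lower bound with $P(1)/2$ in place of $e_k$.

For $m\ge L$, average $g$ over all permutations of the $m$ coordinates, and then change signs according to $v\in\{-1,1\}^m$. The result is
$$h_v(z)=\sum_{j=k+1}^Lp_j\binom mj^{-1}\langle\chi^j(v),\chi^j(z)\rangle\ \in(1-\eta)\mathcal H_m,$$
where $\chi^j=(\chi_S)_{|S|=j}$. We have $h_v(v)=P(1)$. For uniform $v$ and any fixed $z$,
$$\mathbb E_vh_v(z)=0,\qquad\mathbb E_vh_v(z)^2=\sum_{j=k+1}^Lp_j^2\binom mj^{-1}=O(m^{-k-1}).\tag{4}$$

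**Step 3 (Lower bounds in (a) and (c)).** Use Bernoulli outcomes and covariates independent of the types. Fix a design. Let $Q_v^\pm$ be the law of the data when $h=\pm h_v$, and let $Q_0$ be the law when $h=0$.

For $|x|\le1-\eta$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac{1+x}2)\big)=-\tfrac12\log(1-x^2)\le\frac{x^2}{2\eta}.$$
The law $Q_0$ does not depend on $v$. The chain rule, which also covers adaptive designs, and (4) therefore give
$$\mathbb E_v\mathrm{KL}(Q_0\|Q_v^\pm)\le\frac1{2\eta}\sum_{i\le n}\mathbb E_{Q_0}\mathbb E_vh_v(Z_i)^2=O(n/m^{k+1})\to0 .$$
By Pinsker's inequality, $\mathbb E_v\mathrm{TV}(Q_0,Q_v^\pm)\to0$.

The two ATEs at $v$ are $\pm\Delta_v/2$, where $\Delta_v=P(1)-h_v(z_0)\in[-2,2]$. Le Cam's two-point inequality yields
$$\frac12\sum_\pm\mathbb E_{Q_v^\pm}\Big|\hat\mu(v)\mp\frac{\Delta_v}2\Big|\ge\frac{|\Delta_v|}2\big(1-\mathrm{TV}(Q_v^+,Q_v^-)\big).\tag{5}$$
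The average of the right side over $v$ is at least $P(1)/2-o(1)$, uniformly over designs. This proves (a).

Under $Q_v^+$, the regret is at least $\frac12\mathbb E[P(1)-h_v(\hat z)]$. By (4), $\mathbb E_v\mathbb E_{Q_0}h_v(\hat z)=0$. Replacing $Q_0$ by $Q_v^+$ changes this average by $o(1)$, which proves (c).

**Step 4 (Lower bound in (b)).** The identification error of $D$ equals
$$\tfrac12\max_z\ \sup\{h(z):h\in\mathcal H_m,\ h|_D=0\}.\tag{6}$$
Indeed, if $h$ and $\tilde h$ generate the same data, then $(h-\tilde h)/2\in\mathcal H_m$ vanishes on $D$ and equals $\mu-\tilde\mu$. Conversely, if $h|_D=0$, then $h$ and $-h$ generate the same Bernoulli data.

We now correct $h_v$ so that it vanishes on $D$. Let $\Pi_j$ be the orthogonal projection onto $\mathrm{span}\{\chi^j(z):z\in D\}$, and put
$$d_v(z)=\sum_{j=k+1}^Lp_j\binom mj^{-1}\langle\Pi_j\chi^j(v),\chi^j(z)\rangle .$$
Then $d_v=h_v$ on $D$. The entries of $\chi^j(v)$ are orthonormal, so $\mathbb E_v\|\Pi_j\chi^j(v)\|_2^2=\mathrm{tr}\,\Pi_j\le N$. By the Cauchy–Schwarz inequality, some $v$ satisfies
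$$\rho:=\sum_S|\hat d_v(S)|\le\sum_{j=k+1}^L|p_j|\sqrt{N\Big/\binom mj}\to0 .$$
Lemma 2 gives $d_v\in\rho C_L\mathcal H_m$. Hence $(h_v-d_v)/(1+\rho C_L)$ belongs to $\mathcal H_m$ and vanishes on $D$. Its value at $v$ is at least $(P(1)-\rho)/(1+\rho C_L)$. This tends to $P(1)$ uniformly in $D$, and (6) gives the claim.

**Step 5 (Upper bound in (b)).** We apply Lemma 3 to $\mathcal H_m$. The class $\{w'z:\|w\|_1\le B\}$ has Rademacher complexity at most $B\sqrt{2\log(2m)/M}$. On $[-B,B]$, the map $x\mapsto\tanh^l(x/2)$ vanishes at $0$ and has Lipschitz constant at most $\frac l2\tanh^{l-1}(B/2)$. These constants are summable in $l$, and the coefficients in (2) are bounded by one. Taking convex hulls does not change the complexity. The contraction inequality therefore gives $\mathfrak R_M\le C\sqrt{\log(2m)/M}$.

Take $M=N-1$ uniform points for which the conclusion of Lemma 3 holds, and add $z_0$. Every $h\in\mathcal H_m$ that vanishes on this list satisfies
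$$\sum_S\hat h(S)^2\le C\log(2m)\log^3(N)/N .$$
By (3) and the Cauchy–Schwarz inequality, $h(z)\le2e_k+Cm^{k/2}(\sum_S\hat h(S)^2)^{1/2}$. Substituting into (6) completes the proof. □

### A.3. Proofs of Theorem 2 and Corollary 1

Put $A_u(s)=e^{-\beta|u|}(\cos u+\mathrm is\sin u)$, so that $\mathcal C=\bigcap_u\{|A_u|\le1\}$. This set is closed, convex, and invariant under conjugation. The constraint for $u=\pi/2$ makes it bounded. If $s$ is within distance $\beta$ of $[-1,1]$, then $|\cos u+\mathrm is\sin u|\le1+\beta|u|$, so $s\in\mathcal C$.

By symmetry, $\varphi$ is real and increasing on $\Omega\cap\mathbb R$. For $s\in[0,1]$, the Schwarz–Pick lemma on the disc of radius $\beta$ about $s$ gives $\varphi'(s)\le(1-\varphi(s)^2)/\beta$. Integration yields $q\le\tanh(B/\pi)$.

**Step 1 (Dose polynomials are locally bounded on $\Omega$).** Fix $\delta\in(0,1)$. For $s\in(1-\delta)\mathcal C$,
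$$|\cos u+\mathrm is\sin u|\le(1-\delta)e^{\beta|u|}+\delta .$$
The logarithm of the right side is convex in $|u|$. It vanishes at $0$ and is less than $\beta\pi/2$ at $|u|=\pi/2$. So the left side is at most $e^{\beta'|u|}$ for $|u|\le\pi/2$, where $\beta'\in(0,\beta)$ depends only on $\delta$ and $B$. The left side has period $\pi$, so this bound holds for all $u$.

Let $P$ be the dose polynomial of $\tanh((b+w'z)/2)$ with $b$ finite. We use the classical formula $\tanh(x/2)=2\int_0^\infty\sin(\omega x)/\sinh(\pi\omega)\,d\omega$. The dose polynomial of $e^{\mathrm i\omega w'z}$ is $\prod_j(\cos\omega w_j+\mathrm is\sin\omega w_j)$, so
$$P'(s)=\int_{\mathbb R}\frac{e^{\mathrm i\omega b}}{\sinh\pi\omega}\sum_j\sin(\omega w_j)\prod_{l\ne j}(\cos\omega w_l+\mathrm is\sin\omega w_l)\,d\omega .$$
On $(1-\delta)\mathcal C$, the integrand is bounded by $B|\omega|e^{\beta'B|\omega|}/|\sinh\pi\omega|$. This is integrable because $\beta'B<\pi$. Also $|P(0)|\le1$, and infinite intercepts give constants. Passing to convex combinations, we find $M_\delta<\infty$ such that
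$$|P(s)|\le M_\delta\quad\text{for all }P\in\mathcal P\text{ and }s\in(1-\delta)\mathcal C.\tag{7}$$

**Step 2 (Upper bound on the rate).** Take $\delta$ small enough that $1/(1-\delta)\in\Omega$. If $P\in\mathcal P$ vanishes to order $k+1$ at $0$, apply the Schwarz lemma to $P((1-\delta)\varphi^{-1}(\cdot))$. This gives $|P(1)|\le M_\delta\,\varphi(1/(1-\delta))^{k+1}$. Letting $k\to\infty$ and then $\delta\to0$ shows that $\limsup e_k^{1/k}\le q$.

**Step 3 (Lower bound on the rate).** The function $F_k(s)=\varphi((1-\delta)s)^{k+1}$ is analytic and bounded by one on $\Omega/(1-\delta)$. Let $\Gamma$ be the boundary of $\mathcal C/(1-\delta/2)$. This rectifiable curve lies in that domain, is disjoint from $\mathcal C$, and surrounds it.

Every $\zeta\in\Gamma$ has some $u$ with $|A_u(\zeta)|>1$. By compactness, there are $\varrho>1$ and a finite measurable partition $\{\Gamma_u\}$ of $\Gamma$ with $|A_u|\ge\varrho$ on $\Gamma_u$. Each $A_u$ is affine, with slope $A_u'$ of modulus at most one. For $\zeta\in\Gamma_u$ and $s\in\mathcal C$,
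$$\frac1{\zeta-s}=\frac{A_u'}{A_u(\zeta)-A_u(s)}=A_u'\sum_{L\ge0}\frac{A_u(s)^L}{A_u(\zeta)^{L+1}} .$$
Cauchy's formula now gives an expansion that converges uniformly on $\mathcal C$:
$$F_k(s)=\sum_{L\ge0}\sum_u\alpha_{u,L}A_u(s)^L,\qquad\sum_u|\alpha_{u,L}|\le\frac{\mathrm{length}(\Gamma)}{2\pi}\,\varrho^{-L-1}.$$

Since $F_k(s)=\overline{F_k(\bar s)}$, we may replace each term $T(s)$ by $\frac12(T(s)+\overline{T(\bar s)})$. For $L\ge1$, the new term is the dose polynomial of the function in Lemma 2. It therefore lies in $2(L+1)|\alpha_{u,L}|\mathcal P$, and the same holds trivially for $L=0$.

These weights sum to at most a constant $C_\delta$ that does not depend on $k$. Lemma 1 applied to $F_k/C_\delta$ gives $\varphi(1-\delta)^{k+1}\le2C_\delta e_k$. Hence $\liminf e_k^{1/k}\ge q$.

**Step 4 (The explicit bound).** Let $r=\tanh(B/4)$ and $\tau=\tanh(B/2)=2r/(1+r^2)$. Put $U(\zeta)=(\zeta+r)/(1+r\zeta)$. For $|\zeta|=1$ and $y=\mathrm{Re}\,\zeta$, we have $\mathrm{Re}\,U(\zeta)=(y+\tau)/(1+\tau y)$.

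The function $(1-(-r\zeta)^{k+1})U(\zeta)$ is a real polynomial of degree $k+1$ in $\zeta$. Its real part on the circle is thus a polynomial $Q(y)$ of degree at most $k+1$, and
$$\frac{y+\tau}{1+\tau y}-Q(y)=(-r)^{k+1}\,\mathrm{Re}\big[\zeta^{k+1}U(\zeta)\big].$$
Along the upper semicircle, $\zeta^{k+1}U(\zeta)$ has modulus one, and its argument increases from $0$ to $(k+2)\pi$. So the difference alternates between $\pm r^{k+1}$ at $k+3$ points $y_j\in[-1,1]$.

The divided-difference weights $\nu_j$ at these points alternate in sign and annihilate polynomials of degree at most $k+1$. Scale them so that
$$\sum_j|\nu_j|=1,\qquad\sum_j\nu_j\frac{y_j+\tau}{1+\tau y_j}=r^{k+1}.$$
Define $b_j\in[-\infty,\infty]$ by $\tanh(b_j/2)=y_j$, and let $F(s)=\sum_j\nu_j\tanh((b_j+Bs)/2)$. Then $F(1)=r^{k+1}$. The $l$th coefficient in (2) is a polynomial of degree $l+1$ in $y$, so $F(s)=O(s^{k+1})$.

The function $z\mapsto F(\frac1L\sum_{j\le L}z_j)$ belongs to $\mathcal H_L$. By the law of large numbers, its dose polynomial converges to $F$ on $[-1,1]$ as $L\to\infty$. By (7) and Vitali's theorem, these polynomials converge locally uniformly on $\Omega$. Lemma 1 gives $r^{k+1}\le2e_k$, and hence also $q\ge r$. □

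*Proof of Corollary 1.* For $k=k(\epsilon)$, we have $e_k<\epsilon<e_{k-1}$. The upper bounds follow from Theorem 1 at order $k$. If $n$ or $N$ were $o(m^k)$ along a subsequence, Theorem 1 at order $k-1$ would make the error exceed $\epsilon$ for large $m$ in that subsequence. The formula for $k(\epsilon)$ follows from $\log e_k\sim k\log q$. □

### A.4. Proof of Theorem 3

We may assume that estimators take values in $[-1,1]$.

**Step 1 (Part (a)).** Algorithm 1 gives the upper bound. For the lower bound, take the populations $\pm h_v$ of Appendix A.2. Let $X$ be uniform on $K$ profiles, and draw the type of each profile independently from the chosen population.

The $n$ users have distinct profiles except with probability at most $n^2/K$. So the law of the data, averaged over the draw of types, is within $n^2/K$ of $Q_v^\pm$ in total variation. The realized ATE at $v$ differs from $\pm\Delta_v/2$ by at most $K^{-1/2}$ in mean. The average risk is therefore at least the left side of (5) minus $o(1)$, which proves (a).

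**Step 2 (Three coefficients determine a sigmoid).** Consider $\Phi(s)=c\,\sigma(b+as)$, with $(c,b,a)$ in the compact set $[0,1]\times[-\infty,\infty]\times[-B,B]$. If $\Phi'(0)=0$, then $\Phi$ is constant. Otherwise,
$$a=\frac{2\Phi'(0)}{\Phi(0)}-\frac{\Phi''(0)}{\Phi'(0)},\qquad1-\sigma(b)=\frac{\Phi'(0)}{a\,\Phi(0)},\qquad c=\frac{\Phi(0)}{\sigma(b)} .$$
So the Taylor coefficients of orders $0,1,2$ determine $\Phi(1)$. Fix $\epsilon>0$. By compactness, there is $\eta>0$ such that two such functions whose three coefficients differ by at most $4\eta$ differ by at most $\epsilon$ at $s=1$.

**Step 3 (Upper bound in (b)).** Assign all users uniformly at random. Fix $0<\delta<\gamma-2-\kappa$, and consider one profile with at least $m^{2+\delta}$ users. Write its response as $g(z)=c\,\sigma(b+w'z)$. By a change of signs, it suffices to estimate $g(\mathbf 1)$.

For $J\subset\{1,\dots,m\}$, let $\Psi_J$ be the dose polynomial of $g$ with the coordinates in $J$ fixed at $1$. Its coefficient of order $l$ is the mean of
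$$Y\,2^{|J|}\,\mathbb 1\{Z_J=\mathbf 1\}\sum_{S\subset J^c,\ |S|=l}\chi_S(Z).$$
Fix an integer $M$. For $l\le2$ and $|J|\le2M$, this variable and its second moment are both bounded by $4^Mm^2$. By Bernstein's inequality and a union bound, all these coefficients are estimated within $\eta$ with probability $1-o(1)$, uniformly in the type.

Report the largest value of $\tilde g(\mathbf 1)$ among single-type responses $\tilde g$ whose coefficients are all within $\eta$ of the estimates. Report $0$ if there is none. On the good event, the coefficients of $g$ and of the selected $\tilde g$ differ by at most $2\eta$.

Let $J$ consist of the $M$ largest coordinates of $w$ and the $M$ largest of $\tilde w$, in absolute value. Put
$$\Phi(s)=c\,\sigma\Big(b+\sum_{j\in J}w_j+s\sum_{j\notin J}w_j\Big),$$
so that $\Phi(1)=g(\mathbf 1)$. Since $\sum_{j\notin J}w_j^2\le B^2/M$ and $\sigma$ is $\frac14$-Lipschitz, $|\Psi_J-\Phi|\le B/(4\sqrt M)$ on $[-1,1]$.

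Both functions have third derivatives on $[-1,1]$ bounded in terms of $B$ alone. For $\Psi_J$, this follows from (7) and Cauchy's estimate, because $2\Psi_J-1\in\mathcal P$. Finite differences with step $M^{-1/6}$ then show that their coefficients of orders $0,1,2$ differ by $O(M^{-1/6})$. Choose $M$ so that this is at most $\eta$. The same holds for $\tilde g$, and Step 2 gives $|g(\mathbf 1)-\tilde g(\mathbf 1)|\le\epsilon$.

Finally, estimate $\mu(z)$ by averaging the estimates of $g(z)-g(z_0)$ over the sampled users. Users in profiles with fewer than $m^{2+\delta}$ members form a fraction at most $Km^{2+\delta}/n\to0$. The risk is thus at most $2\epsilon+o(1)$, and $\epsilon$ was arbitrary.

**Step 4 (Hard populations for (b)).** Now let $\gamma<2+\kappa$. Choose $\delta\in(0,\frac14)$ with $2-6\delta>\gamma-\kappa$, and an integer $k$ with $\delta(k+1)>\kappa$. For $a\in[B/2,B]$, define
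$$G_a(s)=\Big[3+\frac Ba\big(e^{-as}-1\big)\Big]^{-1}.$$
Then $G_a(s)=c\,\sigma(b+as)$ with $c\in[\frac12,1]$ and $|b|\le\log2$. All these curves have the same value and slope at $0$.

The map $a\mapsto G_a(1)$ is analytic on $(B/3,\infty)$, exceeds $\frac13$, and tends to $\frac13$ at infinity. So it does not agree with any polynomial on $[B/2,B]$. By the Hahn–Banach theorem, there are probability measures $\pi_0,\pi_1$ on $[B/2,B]$ with equal moments up to order $k$ and
$$\Delta:=\int G_a(1)\,d(\pi_1-\pi_0)>0 .$$

Let $X$ be uniform on the profiles. Under hypothesis $j\in\{0,1\}$, draw $a_x\sim\pi_j$ independently for each profile $x$. Give that profile Bernoulli outcomes with mean $G_{a_x}(v'z/m)$.

Put $s_i=v'Z_i/m$. Let $\mathcal E$ be the event that $|s_i|\le m^{\delta-1/2}$ for all $i$ and that no profile has more than $m^{2-6\delta}$ users. The design is nonadaptive, so the law of the covariates and assignments depends neither on $v$ nor on the types. Apply Hoeffding's inequality with $v$ uniform, and a Chernoff bound to the profile counts. We obtain a fixed $v$ with $\mathbb P(\mathcal E)=1-o(1)$ and $v'z_0/m=o(1)$.

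**Step 5 (The hypotheses are indistinguishable).** Condition on covariates and assignments in $\mathcal E$, and consider one profile. For complex $|a|\le m^\delta$, we have $|as_i|\to0$ and
$$\frac Ba\big(e^{-as_i}-1\big)=-Bs_i+O(|a|s_i^2).$$
For large $m$, the function $a\mapsto G_a(s_i)$ is therefore analytic on this disc and close to $\frac13$. Moreover, $|G_a(s_i)-G_B(s_i)|\le Cm^\delta s_i^2$.

Let $\ell_a(y)=\prod_iG_a(s_i)^{y_i}(1-G_a(s_i))^{1-y_i}$ be the likelihood of this profile's outcomes. By the Cauchy–Schwarz inequality,
$$\|\ell_a\|_1^2\le\sum_y\frac{|\ell_a(y)|^2}{\ell_B(y)}=\prod_i\Big(1+\frac{|G_a(s_i)-G_B(s_i)|^2}{G_B(s_i)(1-G_B(s_i))}\Big)\le\exp\big(Cm^{2-6\delta}m^{2\delta}m^{4\delta-2}\big)=e^C .$$
By Cauchy's estimate, the $l$th Taylor coefficient of $a\mapsto\ell_a$ has $\ell_1$-norm at most $Cm^{-\delta l}$. The moments of $\pi_0$ and $\pi_1$ agree up to order $k$, so
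$$\Big\|\int\ell_a\,d(\pi_1-\pi_0)\Big\|_1\le C\sum_{l>k}(Bm^{-\delta})^l=O(m^{-\delta(k+1)}).$$

The profiles are conditionally independent. Hence the two laws of the full data are within $O(Km^{-\delta(k+1)})+\mathbb P(\mathcal E^c)=o(1)$ in total variation. Under hypothesis $j$, the ATE $\mu(v)$ converges in mean to $\int G_a(1)\,d\pi_j-\frac13$, because $K\to\infty$. The two-point inequality gives $\liminf R_K(m,n)\ge\Delta/2>0$. □

**Verification of the conditions of Ye et al. (2025).** In the original coding, the types in Step 4 have $|\theta_0|\le\log2+o(1)$ and $\theta_{m+1}\in[\frac12,1]$, while $B/m\le|\theta_j|\le2B/m$ for $1\le j\le m$. Place the profiles at vertices of $[-1,1]^d$ with $d=\lceil\log_2K\rceil$. Give unused vertices any of these types, and interpolate $\theta$ multilinearly.

For large $m$, all partial derivatives of all orders are then bounded by one, which gives their Assumption 3. Since $\theta_1\theta_2\ne0$ and $\log\sigma$ is strictly concave, their Assumption 4(d) holds for their design with $m+2$ combinations, with constants that depend on $m$.
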